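# Learning Permutation Groups from Noisy Examples Is as Easy as Learning One Noisy Parity

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how hard it is to learn a group $G\le S_n$ from random examples when some of the examples are wrong. Up to a polynomial factor, it is exactly as hard as learning one noisy linear equation in $\lfloor n/p\rfloor-1$ unknowns over $\mathbb F_p$, for the worst prime $p\le n$. Nonabelian structure therefore adds no difficulty. The reduction preserves the noise rate. It works for arbitrary errors at any rate below $1/3$, and for errors independent of the example at any rate below $1/2$. Both thresholds are optimal, and in the second case the target is standard learning parity with noise.

As a consequence, every permutation group can be learned exactly in $2^{O(n/\log n)}$ time at any such fixed rate. Two-groups with $O(\log n\log\log n)$ generators can be learned in polynomial time.

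## 1. INTRODUCTION

### 1.1. Motivation

A modest number of random symmetries of an object reveals all of its symmetries. Azhar and Reif [1] studied this as a problem of learning in the sense of Valiant [2]. From uniformly random elements of an unknown $G\le S_n$, they construct a Sims' table and use it to decide membership, inclusion, and equality. Their algorithms multiply the examples together, so a single false example can spoil the whole table.

Suppose, for instance, that we are shown scrambled Rubik's cubes, some of which have been taken apart and carelessly reassembled. Among all assemblies, the legal positions are those satisfying two linear equations modulo 2 and one modulo 3. To discover the rules, we must learn linear equations from noisy data, a task believed to be hard in high dimension.

A general permutation group is not described by linear equations. It may have nonabelian composition factors tied to one another, nonsplit extensions, and large nilpotency class. Does any of this make noisy learning harder? We prove that it does not. The hardest subgroups of $S_n$ to learn are subgroups of index $p$ in a group generated by disjoint $p$-cycles.

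### 1.2. Learnability with Noise

In [1, Definition 3.1.2], a source of examples is assigned a parameter $\lambda$ which bounds its probabilities from below. We keep this parameter and let the source leave the group. Write $U_G$ for the uniform distribution on $G$.

**DEFINITION 1.2.1. NOISY SOURCE.** *A distribution $D$ on $S_n$ is a $\lambda$-source for $G$ if $D(g)\ge\lambda/|G|$ for all $g\in G$. It is oblivious if also $D(gx)=D(x)$ for all $g\in G$ and $x\in S_n$. To learn $G$ is to output its Sims' table, given independent examples from $D$.*

A $\lambda$-source returns a uniform element of $G$ with probability $\lambda$, and otherwise follows an arbitrary unknown distribution. An oblivious source returns $ge$, where $g$ is uniform in $G$ and $e$ is an independent error, of unknown distribution, which is the identity with probability at least $\lambda$.

Put $\theta=2/3$ in the *arbitrary model*, where all sources are allowed, and $\theta=1/2$ in the *oblivious model*. Learning is impossible at $\lambda=\theta$. Indeed, the distribution on $S_2$ giving the identity probability $2/3$ is a $2/3$-source for both subgroups, and $U_{S_2}$ is an oblivious $1/2$-source for both.

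**DEFINITION 1.2.2. NOISY PARITY.** *For a prime $p$ and $s\in\mathbb F_p^d$, let $G_s=\{(a,\langle s,a\rangle):a\in\mathbb F_p^d\}$. The problem $\mathrm{PARITY}(p,d,\lambda)$ is to find $s$ from a $\lambda$-source for $G_s$ on $\mathbb F_p^{d+1}$.*

In the oblivious model the examples are $(a,\langle s,a\rangle+e)$, with $a$ uniform and $e$ independent of $a$. Multiplying each example by a random nonzero scalar makes all nonzero errors equally likely. So this is the usual problem of learning parity with noise (LPN) over $\mathbb F_p$, with noise rate at most $1-\lambda$.

Blum, Kalai and Wasserman [3] solve binary LPN in $2^{O(d/\log d)}$ time, and Kalai, Mansour and Verbin [4] extend this bound to agnostic learning. Chen, De and Vijayaraghavan [5] identify LPN as the obstacle to learning a mixture of two subspaces of $\mathbb F_2^d$. Baumslag et al. [6] propose noisy homomorphisms of nonabelian groups as a generalization of LPN.

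The closest work is that of Brysiewicz and Kim [7], who recover permutation groups when the false examples are uniform in $S_n$. They test properties of $G$, filter the examples accordingly, and generate a group from those that remain. Their amplification step requires that a whole generating set be free of errors with probability above $1/2$. For general errors, the best earlier method we know is to wait for an error-free generating set. This takes $2^{\Omega(n)}$ time in the worst case, since $G$ may need $\lfloor n/2\rfloor$ generators.

### 1.3. Overview of Results and Organization

Our algorithm maintains a group $E\ge G$ and shrinks it. If $G\ne E$, there is a first chief factor of $E$ which $G$ fails to cover. We can afford to guess $O(\log n)$ correct examples, and this limited help turns out to be enough.

Section 2 collects preliminaries. Section 3 treats a nonabelian factor, where the guessed examples already yield a membership test for a smaller overgroup of $G$. Section 4 treats an abelian factor, where they yield a map sending each noisy example of $G$ to one noisy parity example.

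Section 5 proves the main result, Theorem 5.2.1: *in either model, for $\lambda>\theta$, learning all subgroups of $S_n$ is equivalent to solving $\mathrm{PARITY}(p,d,\lambda)$ for all $p(d+1)\le n$, up to a factor polynomial in $n$ and $1/(\lambda-\theta)$.*

Section 6 derives the time bounds in the abstract. It also gives a polynomial time algorithm for every group in the model of [7], at any fixed error rate below 1.

We make no attempt to optimize the polynomial factors. The analysis depends on the classification of finite simple groups through the results quoted in Section 2.2.

## 2. GROUPS, CHIEF SERIES, AND RANDOM ELEMENTS

### 2.1. Fundamentals

Throughout, $n\ge2$, logarithms are to base 2, and groups act on the left. We set $m=\lceil c\log n\rceil$ for a sufficiently large absolute constant $c$. A chain of subgroups of $S_n$ has at most $1+\log n!\le n^2$ members.

A *chief series* of $E$ is a maximal chain of normal subgroups. Each of its factors $A/B$ is either an irreducible $\mathbb F_pE$-module or a direct product of nonabelian simple groups permuted transitively by $E$.

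**DEFINITION 2.1.1. CRITICAL FACTOR.** *A chief factor $A/B$ of $E$ is critical for $G\le E$ if $GA=E$ and $GB\ne E$.*

If $G\ne E$, every chief series of $E$ has a critical factor.

### 2.2. Known Results

**(F1)** Given generators of permutation groups, the following are computable in polynomial time [8,9]: Sims' tables, membership, point stabilizers, blocks, composition and chief series (also of quotients), and $C_K(A/B)$ for normal subgroups $B\le A$ of $K$. So are generators and coset representatives for a subgroup of polynomial index given by a membership test. A Sims' table gives a presentation of polynomial size, and writes each element as a product of at most $n$ generators.

**(F2)** A normal subgroup of a primitive group of degree $k\ge4$ can be generated by at most $\log k$ elements [10].

**(F3)** If a finite group $Y$ has $k$ generators, then $k+O(\log\log(4|Y|))$ independent uniform elements generate it with probability at least $1/3$ [11].

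**(F4)** Let $V$ be a faithful irreducible $\mathbb F_pL$-module for a finite group $L\ne1$. The average over $h\in L$ of $\dim(h-1)V$ is at least $\frac12\dim V$ [12]. Also $\dim H^1(L,V)\le\dim V$ [13].

**(F5)** If $\mathbb F_p^k$ is a quotient of a subgroup of $S_n$, then $pk\le n$ [14].

**(F6)** A nonabelian simple subgroup $T$ of $S_n$ has $|\mathrm{Out}(T)|\le n$ [15].

**(F7)** Suppose a proper subgroup of a finite direct product of nonabelian finite simple groups projects onto every factor. Then its projection to some pair of factors is the graph of an isomorphism [16].

### 2.3. Orbits from Few Examples

We need the orbit-merging argument of [1, Section 4.2] in the following form.

**LEMMA 2.3.1.** *If $G$ is transitive on $k$ points, then $j$ independent uniform elements generate an intransitive group with probability at most $k(3/4)^j$.*

**PROOF.** Suppose the elements drawn so far generate a group with $l\ge2$ orbits. The stabilizer in $G$ of each orbit is proper, so the next element moves that orbit with probability at least $1/2$. Every moved orbit merges with another, so the expected new number of orbits is at most $3l/4$. Count a transitive group as having zero orbits, iterate, and apply Markov's inequality. ∎

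## 3. NONABELIAN CHIEF FACTORS

### 3.1. Simple Quotients

**LEMMA 3.1.1.** *Given $K\le S_n$, we can list in polynomial time all $N\trianglelefteq K$ with $K/N$ nonabelian simple. For each, we can find a primitive action of $K$ with kernel $N$ on at most $n$ points.*

**PROOF.** Fix a chief series of $K$. For such an $N$, take the factor $X/Y$ with $Y\le N$ and $X\not\le N$. Then $K/Y=X/Y\times N/Y$, so $N=C_K(X/Y)$. It thus suffices to examine the centralizers of the chief factors.

Let $K^{(i)}$ be the subgroup fixing $1,\dots,i$, and take the first $i$ with $K^{(i)}N\ne K$. Since $K^{(i-1)}N=K$, the index of $K^{(i)}N$ is at most $|K^{(i-1)}:K^{(i)}|\le n$. Act on its cosets and pass to a system of maximal proper blocks. The kernel is a proper normal subgroup containing $N$, so it equals $N$. ∎

### 3.2. Probes

**DEFINITION 3.2.1. PROBE.** *A probe of $E\le S_n$ is a pair $(K,C)$ with $C\trianglelefteq K\le E$ and $|E:K|\le n^8$. It exposes $G\le E$ if the set $GC$ is not $E$ and $(G\cap K)C/C$ can be generated by at most $2\log n$ elements.*

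Let $A/B=T_1\times\dots\times T_r$ be a nonabelian chief factor of $E$. Let $K_i$ consist of the elements of $E$ which normalize $T_i$ and induce an inner automorphism on it. Then $A\le K_i$. Lemma 3.1.1 embeds $T_i$ in $S_n$, so (F6) gives $|E:K_i|\le rn\le n^3$. If $A_i$ is the preimage of $T_i$, then $K_i=A_i\,C_{N_E(A_i)}(A_i/B)$, which is computable by (F1).

The three cases in the next proof are familiar from the description of maximal subgroups by Aschbacher and Scott [17] and Kovács [18].

**LEMMA 3.2.1.** *Suppose $A/B$ is critical for $G$. Then there are $i,j$ and normal subgroups $N_1,N_2$ of $K=K_i\cap K_j$, both with nonabelian simple quotient, such that*
$$(G\cap K)(N_1\cap N_2)\ne K .$$
*We allow $i=j$ and $N_1=N_2$.*

**PROOF.** It suffices to prove this for $GB$ in place of $G$. Factoring out $B$, we may assume $B=1$, $GA=E$ and $A\not\le G$. Now $K_i=T_i\times C_E(T_i)$. Let $\pi_i:K_i\to T_i$ be the projection. Put $Q=G\cap K_1$, so that $QA=K_1$.

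If $\pi_1(Q)\ne T_1$, take $K=K_1$ and $N_1=N_2=\ker\pi_1$. Otherwise $\pi_1(G\cap A)$ is normal in $T_1$, so it is $1$ or $T_1$.

Suppose $\pi_1(G\cap A)=1$. Then $\psi(qw)=\pi_1(q)$, for $q\in Q$ and $w\in A$, is a well-defined homomorphism from $K_1$ onto $T_1$. The map $(\pi_1,\psi)$ sends $T_1$ onto $T_1\times1$, and hence sends $K_1$ onto $T_1\times T_1$. It sends $Q$ into the diagonal. Take $K=K_1$, $N_1=\ker\pi_1$ and $N_2=\ker\psi$.

Suppose finally that $\pi_1(G\cap A)=T_1$. Since $GA=E$, the group $G$ permutes the $T_i$ transitively, so $G\cap A$ projects onto all of them. By (F7), its image in some $T_i\times T_j$ is the graph of an isomorphism. Such a graph is its own normalizer, because the factors have trivial center. With $K=K_i\cap K_j$, the group $(\pi_i,\pi_j)(G\cap K)$ normalizes this graph and is therefore proper. But $(\pi_i,\pi_j)(K)=T_i\times T_j$. Take for $N_1,N_2$ the kernels of $\pi_i,\pi_j$ on $K$. ∎

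**THEOREM 3.2.1.** *Given $E\le S_n$ and a chief series, we can compute in polynomial time a list of probes such that every $G<E$ whose critical factor is nonabelian is exposed by one of them.*

**PROOF.** Run through all nonabelian factors of the series, all $K=K_i\cap K_j$, and all pairs $N_1,N_2$ supplied by Lemma 3.1.1. Let $\Delta_1,\Delta_2$ be disjoint sets carrying the corresponding primitive actions. List the probe $(K,N_1\cap N_2)$. Also list $(J,J)$ for each stabilizer $J$ in $K$ of an element of $\Delta_1^2\cup\Delta_2^2$. All indices are at most $n^6\cdot n^2$.

Take $K,N_1,N_2$ from Lemma 3.2.1 and put $C=N_1\cap N_2$. Then $GC\cap K=(G\cap K)C\ne K$, so $GC\ne E$.

Suppose that no $(J,J)$ exposes $G$. Then $GJ=E$, and so $(G\cap K)J=K$, for each of the stabilizers $J\le K$. Thus $G\cap K$ and $K$ have the same orbits on $\Delta_1^2$ and on $\Delta_2^2$. They therefore have the same orbits on points and preserve the same equivalence relations. Hence $G\cap K$ is primitive on $\Delta_1$ and on $\Delta_2$.

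The group $(G\cap K)C/C$ acts faithfully on $\Delta_1\cup\Delta_2$. Its image on $\Delta_1$ is primitive, and its kernel on $\Delta_1$ embeds as a normal subgroup of a primitive group on $\Delta_2$. Two applications of (F2) show that $2\log n$ generators suffice. So $(K,C)$ exposes $G$. ∎

### 3.3. From a Probe to a Smaller Group

For a probe $(K,C)$ and any $H\le E$, define the subgroup
$$M(H,C)=\{x\in E: xHC=HC\}.$$
Membership in it is decidable in polynomial time. Indeed, compute a set $R$ of left coset representatives for $H\cap K$ in $H$, and the group $L=(H\cap K)C$. Then $HC=RL$, and $x\in M(H,C)$ if and only if $xR\subseteq RL$.

**LEMMA 3.3.1.** *Suppose $(K,C)$ exposes $G$, and $H$ is generated by $m$ independent uniform elements of $G$. With probability at least $1/4$, we have $G\le M(H,C)<E$.*

**PROOF.** The group $G$ is transitive on the at most $n^8$ left cosets of $G\cap K$. By Lemma 2.3.1, with probability at least $3/4$ the first $\lfloor m/2\rfloor$ elements generate a transitive group. Choose coset representatives $R$ in that group.

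For each remaining element $h$, take $t\in R$ in the same coset. As in [1, Lemma 3.3.2], the elements $t^{-1}h$ are independent and uniform in $G\cap K$, and they lie in $H$. By (F3), with probability at least $1/3$ their images generate $(G\cap K)C/C$. In that event
$$GC=R(G\cap K)C\subseteq HC,$$
so $HC=GC$. Consequently $G\le M(H,C)\subseteq GC\ne E$. ∎

## 4. ABELIAN CHIEF FACTORS

### 4.1. Derivations

Let $V=A/B$ be an abelian chief factor of $E$, written additively over $\mathbb F_p$.

**DEFINITION 4.1.1. DERIVATION.** *A derivation is a map $\delta:E\to V$ with $\delta(xy)=\delta(x)+x\delta(y)$. It is normalized if $\delta(w)=wB$ for all $w\in A$.*

The zero set of a derivation is a subgroup, and it is proper if the derivation is normalized. A derivation is determined by its values on generators, and the relations of a presentation are linear conditions on these values. Normalization need only be imposed on generators of $A$. Hence (F1) lets us compute the affine space of normalized derivations, and evaluate its members, in polynomial time. This is the standard way to compute complements [19], and the next lemma is also standard.

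**LEMMA 4.1.1.** *If $A/B$ is critical for $G$, then some normalized derivation $\delta^*$ vanishes on $G$.*

**PROOF.** The subgroup $GB\cap A$ is normalized by $G$ and by $A$, hence by $E$. It contains $B$ and is not $A$, so it equals $B$. Thus $\delta^*(wg)=wB$, for $w\in A$ and $g\in G$, is well defined on $E$. The identity $wg\,w'g'=w(gw'g^{-1})\,gg'$ shows that it is a derivation. ∎

Each correct example $g$ now gives linear equations $\delta^*(g)=0$ on the unknown $\delta^*$. The difficulty is that their coefficients are not uniform.

**EXAMPLE 4.1.1.** Let $E=\mathbb F_3^k\rtimes\{\pm1\}\le S_{3k}$, and let $V=\mathbb F_3$ with the sign action. The derivations are $\delta(v,\sigma)=\langle u,v\rangle+(1-\sigma)z$, with unknowns $u\in\mathbb F_3^k$ and $z\in\mathbb F_3$. The coefficient of $z$ is never 1. However, one correct example with $\sigma=-1$ eliminates $z$, and the remaining coefficients are then uniform.

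We show that $m$ correct examples achieve this in general, however large $V$ is.

### 4.2. Derivations of Faithful Modules

**LEMMA 4.2.1.** *Let $V$ be a faithful irreducible $\mathbb F_pL$-module, and let $h_1,\dots,h_j$ be independent uniform elements of $L$. The probability that some nonzero derivation $L\to V$ vanishes on all of them is at most $2(\dim V)(3/4)^j$.*

**PROOF.** We may assume $L\ne1$. Let $Z$ be the space of derivations. By (F4), $\dim Z\le2\dim V$. For a subspace $W\le Z$, let $\rho(W)$ be the average over $h\in L$ of $\dim\{\delta(h):\delta\in W\}$. We claim that
$$\rho(W)\ge\tfrac14\dim W\qquad\text{for all }W\le Z.\tag{1}$$

We use the submodularity argument familiar from Harder–Narasimhan filtrations. Put $F(W)=\rho(W)-\frac14\dim W$. Since evaluation at $h$ is linear,
$$F(W+W')+F(W\cap W')\le F(W)+F(W').$$
So the minimizers of $F$ are closed under sums, and there is a unique largest minimizer $W^*$. The group $L$ acts on $Z$ by $(g\cdot\delta)(h)=g\,\delta(g^{-1}hg)$. This action preserves $F$, so it preserves $W^*$.

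If (1) fails, then $F(W^*)<0$. Choose $\delta\in W^*$ and $g\in L$ with $\delta(g)\ne0$. For $v\in V$ write $\partial_v(h)=hv-v$. The derivation rule gives
$$g\cdot\delta-\delta=\partial_{\delta(g)},\qquad x\cdot\partial_v=\partial_{xv}\quad(x\in L).$$
Thus $\{v:\partial_v\in W^*\}$ is a nonzero submodule, and so it is $V$. By (F4),
$$\rho(W^*)\ge\tfrac12\dim V\ge\tfrac14\dim W^*,$$
a contradiction. This proves (1).

Let $W_i$ consist of the derivations vanishing on $h_1,\dots,h_i$. Given $W_i$, the expectation of $\dim W_{i+1}$ is $\dim W_i-\rho(W_i)\le\frac34\dim W_i$. Markov's inequality finishes the proof. ∎

### 4.3. Turning Permutations into Parity Examples

Given $h_1,\dots,h_m\in E$, compute the normalized derivations which vanish on all of them. If there are any, write them as
$$\delta_0+u_1\delta_1+\dots+u_d\delta_d\qquad(u\in\mathbb F_p^d),$$
with $\delta_1,\dots,\delta_d$ linearly independent. Fix a nonzero linear map $\phi:V\to\mathbb F_p$, and define
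$$\Psi(x)=\big(\phi\delta_1(x),\dots,\phi\delta_d(x),\,-\phi\delta_0(x)\big)\in\mathbb F_p^{d+1}.$$

**THEOREM 4.3.1.** *Suppose $A/B$ is critical for $G$, and $h_1,\dots,h_m$ are independent and uniform in $G$. Write $\delta^*=\delta_0+\sum s_i\delta_i$. With probability at least $1/2$, the following both hold.*

1. *$\Psi$ maps every $\lambda$-source for $G$ supported on $E$ to a $\lambda$-source for $G_s$, and it maps oblivious sources to oblivious sources.*
2. *$\mathbb F_p^d$ is a quotient of $C_G(V)$, and $\mathbb F_p^{d+1}$ is a quotient of $C_E(V)$. In particular, $p(d+1)\le n$.*

**PROOF.** Put $C=C_E(V)$ and $L=E/C$. Since $A\le C$ and $GA=E$, the images of the $h_i$ are uniform in $L$. As $\dim V\le n^2$, Lemma 4.2.1 shows that with probability at least $1/2$ no nonzero derivation of $L$ vanishes on all these images. Assume this event.

The derivation rule gives
$$\Psi(zx)=\Psi(z)+\Psi(x)\qquad(z\in C,\ x\in E).\tag{2}$$
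Also, $\Psi(x)\in G_s$ if and only if $\phi\delta^*(x)=0$. In particular, $\Psi(G)\subseteq G_s$.

We claim that $\Psi(G\cap C)=G_s$. Otherwise, the first $d$ coordinates of $\Psi(G\cap C)$ lie in a hyperplane. Then some nonzero $\delta=\sum_{i\ge1}u_i\delta_i$ has $\phi\delta=0$ on $G\cap C$. This $\delta$ vanishes on $A$, and $C=A(G\cap C)$, so $\phi\delta=0$ on $C$.

Now $\delta$ is a homomorphism on $C$, and $\delta(xzx^{-1})=x\delta(z)$ for $z\in C$ and $x\in E$. So $\delta(C)$ is a submodule of $V$ contained in $\ker\phi$, and must be zero. Hence $\delta$ induces a nonzero derivation of $L$ vanishing on the images of the $h_i$. This contradiction proves the claim.

By (2) and the claim, $\Psi$ maps any distribution invariant under left multiplication by $G$ to one invariant under translation by $G_s$. In particular, it maps $U_G$ to $U_{G_s}$. Part 1 follows.

Finally, $\phi\delta^*$ is nonzero on $A$. So the group $\Psi(C)$ properly contains $G_s$, and therefore equals $\mathbb F_p^{d+1}$. Part 2 follows, using (F5). ∎

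## 5. THE LEARNING ALGORITHM

### 5.1. Recognizing Overgroups

A wrong guess of $h_1,\dots,h_m$ may produce a subgroup which does not contain $G$. Such subgroups can be detected. For uniform errors, this test and the use of an overgroup as a filter appear in [7].

**LEMMA 5.1.1.** *In either model, let $D$ be a $\lambda$-source for $G$ with $\lambda>\theta$, and let $M\le S_n$. If $G\le M$, then $D(M)\ge\lambda$. Otherwise $D(M)\le\theta$.*

**PROOF.** The first statement is immediate. If $G\not\le M$, at least half of $G$ lies outside $M$. In the arbitrary model this gives $D(M)\le1-\lambda/2\le2/3$. In the oblivious model, take $g\in G\setminus M$. The sets $M$ and $gM$ are disjoint and equally likely, so $D(M)\le1/2$. ∎

### 5.2. Constructing the Sims' Table

Write $\lambda=\theta+\epsilon$, and let $D_E$ be $D$ conditioned on $E$. If $G\le E$, then $D_E$ is again a $\lambda$-source in the same model, and we can sample it by rejection.

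**ALGORITHM 5.2.1. SIMS' TABLE FROM NOISY EXAMPLES.**

INPUT: a $\lambda$-source $D$ for $G\le S_n$, and a parity solver with time bound $\tau$.

OUTPUT: the Sims' table of $G$.

BEGIN

Set $E\leftarrow S_n$. Perform the following round at most $n^2$ times.

1. Compute a chief series of $E$ and the probes of Theorem 3.2.1.
2. Make $16n\,2^m$ independent trials. In each, draw $h_1,\dots,h_m$ from $D_E$ and record *candidates* as follows.
   - (a) For each probe $(K,C)$, record $M(\langle h_1,\dots,h_m\rangle,C)$.
   - (b) For each abelian chief factor, construct $\Psi$. If it exists and $p(d+1)\le n$, run the solver for $\tau$ steps on examples $\Psi(x)$, with fresh $x$ from $D_E$. If it returns $u$, record the zero set of $\delta_0+\sum u_i\delta_i$. When $d=0$ no solver is needed.
3. Discard the candidates which contain all generators of $E$. For each other candidate $M$, estimate $D(M)$ to within $\epsilon/3$, and discard $M$ if the estimate is below $\theta+\epsilon/2$.
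4. If no candidate remains, return the Sims' table of $E$.
5. Otherwise choose a remaining $M$. Draw $O(n^2)$ examples, and replace $E$ by the group generated by those which lie in $M$.

END

**THEOREM 5.2.1.** *Fix either model, and let $\lambda=\theta+\epsilon$ with $\epsilon>0$. Suppose that $\mathrm{PARITY}(p,d,\lambda)$ can be solved in time $\tau\ge1$ with probability at least $1/2$ whenever $p(d+1)\le n$. Then Algorithm 5.2.1 learns every $G\le S_n$ from any $\lambda$-source in time $(n/\epsilon)^{O(1)}\tau$, with probability at least $1-2^{-n}$.*

*Conversely, each of these parity problems is a special case of learning a subgroup of $S_n$ from a $\lambda$-source in the same model.*

**PROOF.** Suppose $G\le E$ at the start of a round. Whatever the examples and the solver's answers, every candidate is a subgroup of $E$ with a polynomial time membership test. There are $n^{O(1)}$ candidates, since $2^m=n^{O(1)}$. We bound four kinds of failure, each by $2^{-4n}$.

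*Sampling.* Step 2 needs at most $k=n^{O(1)}\tau$ examples from $D_E$. As $D(E)\ge1/2$, drawing $O(k+n)$ examples from $D$ supplies them except with probability $2^{-4n}$. We abort if it does not.

*Finding a candidate.* Suppose $G\ne E$. Call a trial successful if it records some $M$ with $G\le M<E$. If the $h_i$ were uniform in $G$, a trial would succeed with probability at least $1/4$. For a nonabelian critical factor, this is Theorem 3.2.1 with Lemma 3.3.1. For an abelian one, Theorem 4.3.1 provides a valid parity instance with probability at least $1/2$. The solver then finds $s$, and hence $\delta^*$, with probability at least $1/2$.

Under $D_E$, every tuple in $G^m$ has at least $\lambda^m\ge2^{-m}$ times its uniform probability. So an actual trial succeeds with probability at least $2^{-m-2}$. All trials fail with probability at most $\exp(-4n)$.

*Testing.* By Hoeffding's inequality, $O(n/\epsilon^2)$ fresh examples make all estimates in Step 3 accurate except with probability $2^{-4n}$. By Lemma 5.1.1, exactly the candidates with $G\le M<E$ then remain.

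*Generating.* In Step 5, suppose the group generated so far does not contain $G$. The next example lies in $G$ and outside this group with probability at least $\lambda/2\ge1/4$. Such an example is kept, and it at least doubles the intersection with $G$. By the Chernoff bound, $O(n^2)$ examples generate a group containing $G$ except with probability $2^{-4n}$.

In the absence of failure, a round returns $E$ if $E=G$, and otherwise replaces $E$ by a strictly smaller overgroup of $G$. So $n^2$ rounds suffice. The total failure probability is at most $4n^2\,2^{-4n}\le2^{-n}$.

For the converse, embed $\mathbb F_p^{d+1}$ in $S_n$ using $d+1$ disjoint $p$-cycles. Generators of $G_s$ determine $s$ by linear algebra. ∎

### 5.3. Membership, Inclusion, Equality, and Homomorphisms

Once the Sims' tables are known, membership, inclusion, and equality are decided in polynomial time as in [1, Section 4.4]. The theorem also applies to the problem of [6].

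**COROLLARY 5.3.1.** *Let $\varphi:X\to Y$ be an unknown homomorphism between permutation groups of total degree $n$. Suppose we see pairs $(x,\varphi(x)e)$, where $x$ is uniform and the independent error $e$ is the identity with probability at least $\lambda=1/2+\epsilon$. Then learning $\varphi$ reduces, with overhead $(n/\epsilon)^{O(1)}$, to LPN over prime fields with $p(d+1)\le n$ and noise rate at most $1-\lambda$.*

**PROOF.** The pairs form an oblivious $\lambda$-source for the graph of $\varphi$, which is a subgroup of $S_n$. ∎

This does not cover errors which are usually nontrivial, such as those in the learning with errors problem.

## 6. UNCONDITIONAL TIME BOUNDS

### 6.1. Solving the Parity Problem

We adapt the method of [3]. In the arbitrary model, false examples may crowd into a few buckets, so we keep only the lighter buckets.

**LEMMA 6.1.1.** *In either model, fix $\lambda>\theta$, and put $b=\max(4,d\log p)$. Then $\mathrm{PARITY}(p,d,\lambda)$ can be solved with probability at least $1/2$ in time $p^{O(1)}2^{O(b/\log b)}$.*

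**PROOF.** Let $\chi(t)=\exp(2\pi it/p)$. For an example $(a,y)$, write $e=y-\langle s,a\rangle$. Say that a distribution $P$ has *type* $(f,\nu)$ if:

- $|\mathbb E_P\,\chi(e)|\ge f$; and
- $P=P^0+P^1$ for nonnegative measures, where $P^0$ is $G_s$-invariant and $P^1$ has mass at most $\nu$.

The source has type $(2\lambda-1,1-\lambda)$ in the arbitrary model and $(2\lambda-1,0)$ in the oblivious model. In both cases $f>\nu$. The sum of $k$ independent examples has type $(f^k,\nu^k)$. Taking a suitable constant $k$, we may start from type $(f_0,f_0/100)$ for a constant $f_0>0$.

*Eliminating a block.* Let $P$ have type $(f,\nu)$ with $\nu=f/100$. Write $a=(z,a')$, where the block $z$ takes $q$ values, called buckets. Bucket $z$ has probability $(\mu+\nu_z)/q$. Here $\mu\ge1-\nu$ is the mass of $P^0$, and the numbers $\nu_z\ge0$ have average at most $\nu$.

Estimate each $\mu+\nu_z$ to within $\nu$, and keep the $\lceil q/2\rceil$ buckets with the smallest estimates. At least half of all buckets have $\nu_z\le2\nu$, so every kept bucket has $\nu_z\le4\nu$. Conditioned on a kept bucket, the part coming from $P^1$ has mass at most $5\nu$, and
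$$|\mathbb E\,\chi(e)|\ge\frac{f-5\nu}{1+4\nu}\ge\frac f{\sqrt2}.$$

Define $P'$ by choosing a kept bucket uniformly, subtracting two independent examples from that bucket, and deleting the block. The new secret is the part of $s$ outside the block. Within each bucket the new expectation of $\chi(e)$ is the squared modulus of the old one. Moreover, the difference is invariant unless both terms come from $P^1$. So $P'$ has type $(f^2/2,25\nu^2)$, and hence type $(f',f'/100)$ with $f'=f^2/2$.

To produce $l$ independent examples of $P'$, choose $l$ kept buckets independently, draw $32l$ examples of $P$, and serve each choice with two unused examples from its bucket. Each kept bucket has expected demand at most $4l/q$ and expected supply at least $31l/q$. By the Chernoff bound, a shortage has probability at most $2q\exp(-\Omega(l/q))$. Apart from a shortage, the output coincides with that obtained from an unlimited supply, which is exactly independent.

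*Finding $s$.* Split the coordinates into at most $t=\lceil\frac12\log b\rceil$ blocks, each with $q\le p\,2^{b/t}$. Eliminate all blocks but one. The result has type $(f,f/100)$, with
$$f\ge(f_0/2)^{2^t}=2^{-O(\sqrt b)}.$$
For a vector $u$ on the remaining block, $|\mathbb E\,\chi(y-\langle u,a\rangle)|$ is at least $f$ if $u$ is that block of $s$. Otherwise it is at most $f/100$, because $P^0$ contributes zero. Estimating these expectations identifies the block. Repeat for every block.

Samples of size $(pb\,2^{b/t}/f)^{O(1)}$ make all estimates accurate, and prevent all shortages, with probability at least $1/2$. Producing them costs a further factor $32^t=b^{O(1)}$. ∎

### 6.2. General Groups and Two-Groups

**THEOREM 6.2.1.** *In either model, fix $\lambda>\theta$. Every $G\le S_n$ can be learned from a $\lambda$-source in time $2^{O(n/\log n)}$. If $G$ is known to be a two-group generated by at most $k\ge2$ elements, then time $n^{O(1)}2^{O(k/\log k)}$ suffices. The success probability is at least $1-2^{-n}$.*

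**PROOF.** If $p(d+1)\le n$, then $d\log p\le n$. The first bound follows from Theorem 5.2.1 and Lemma 6.1.1.

For the second, note that the proof of Theorem 5.2.1 needs the solver only on the instances provided by Theorem 4.3.1. There, $\mathbb F_p^d$ is a quotient of $C_G(V)$. If $d>0$, this forces $p=2$. Since $GA=E$, the module $V$ is irreducible for the two-group $G$, and so is trivial. Thus $\mathbb F_2^d$ is a quotient of $G$, and $d\le k$. All other calls to the solver can be skipped. ∎

The second bound is polynomial for $k=O(\log n\log\log n)$. By the converse in Theorem 5.2.1, improving the first bound to $2^{o(n/\log n)}$ would improve the bound of [3] for binary LPN at the same noise rate.

### 6.3. Uniform Errors

In the model of [7], the hard parity instances never arise.

**THEOREM 6.3.1.** *Fix $\beta\in(0,1]$. Every $G\le S_n$ can be learned from $D=\beta U_G+(1-\beta)U_{S_n}$ in polynomial time, with probability $1-O(1/n)$.*

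**PROOF.** We may assume that $n$ is large. Run Algorithm 5.2.1 with the following changes.

In Step 3, estimate $D(M)-(1-\beta)U_{S_n}(M)$ to within $\beta/5$. This quantity is $\beta$ if $G\le M$, and at most $\beta/2$ otherwise. So the threshold $3\beta/4$ recognizes overgroups.

Stop the rounds as soon as $|S_n:E|\ge n^3$. At that point $D_E$ is within total variation distance $1/(\beta n^3)$ of $U_G$. Hence $O(n^2)$ examples from $D_E$ generate exactly $G$ with probability $1-O(1/n)$.

Before that point, $|S_n:E|<\binom n4$. For large $n$, such a group stabilizes a set of at most three points and contains the alternating group on the complement [20, Theorem 5.2B]. So $E$ has a nonabelian simple normal subgroup of index at most 12. An abelian quotient of a normal subgroup of $E$ therefore has order at most 12. Part 2 of Theorem 4.3.1 now gives $p^{d+1}\le12$, so a random guess can replace the parity solver.

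A trial then succeeds with probability $\Omega(\beta^m)=n^{-O(1)}$, and we make $O(n\beta^{-m})$ trials. The other sample sizes change by factors depending only on $\beta$. The rest of the proof of Theorem 5.2.1 is unchanged. ∎
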